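\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{fed}[teo]{Definition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{exa}[teo]{Example}
\newtheorem{nota}[teo]{Notation}

\def\R{\mathbb R}\def\C{\mathbb C}\def\K{\mathbb K}
\def\cA{\mathcal A}\def\cG{\mathcal G}\def\cH{\mathcal H}\def\cI{\mathcal I}
\def\cJ{\mathcal J}\def\cM{\mathcal M}\def\cN{\mathcal N}\def\cR{\mathcal R}
\def\cS{\mathcal S}\def\cT{\mathcal T}\def\cV{\mathcal V}\def\cX{\mathcal X}
\def\cY{\mathcal Y}\def\cZ{\mathcal Z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The topological complexity of approximate dominant eigenspaces of self-adjoint matrices}
\author{Claude}
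\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a real or complex self-adjoint $n\times n$ matrix $A$, an index $1\le h<n$ and a tolerance $\delta>0$, consider the problem of finding an $h$-dimensional subspace that is $\Lambda$-admissible for the cluster of eigenvalues within $\delta$ of $(\lambda_h+\lambda_{h+1})/2$. No eigen-gap is assumed. We prove that the least number of continuous maps, defined on open sets, that together solve this problem for every $A$ is exactly $n$. For $\|A\|_2\le1$ and tolerances below $1/2$, the answer is also $n$ if we only ask for a small backward error, a small total error in the Ritz values or, for positive semidefinite $A$, a nearly optimal low-rank approximation in the Frobenius norm. In the same range, the topological complexity (in the sense of Smale) of approximating an admissible subspace is $n-1$. The upper bound comes from $n$ fixed diagonal perturbations of norm at most $\delta$, one of which always leaves an eigen-gap of at least $\delta/n$ at the index $h$. Finally, if a cluster of $m$ eigenvalues is prescribed and separated from the rest of the spectrum, then $n-m+1$ maps suffice. For real matrices, at least $n-m$ are needed when $h$ splits the cluster into two parts of odd size, while two suffice when $m=3$.
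\end{abstract}

\section{Introduction}

Many computations with a self-adjoint $n\times n$ matrix $A$ begin by finding an $h$-dimensional subspace that captures its $h$ largest eigenvalues $\lambda_1\ge\ldots\ge\lambda_h$. The dominant eigenspace $\cX_h$ does this exactly, but its sensitivity grows like $(\lambda_h-\lambda_{h+1})^{-1}$ \cite{DK}, and it is not unique when the eigen-gap closes. Since the quality of a low-rank approximation does not depend on this eigen-gap \cite{DI}, it is natural to ask for less than $\cX_h$.

Arrieta Zuccalli and Massey \cite{AM} proposed a precise way of doing so. If $\lambda_{j+1}\ge\ldots\ge\lambda_k$ is a cluster and $j<h<k$, they accept any $h$-dimensional $\cS$ with $\cX_j\subset\cS\subset\cX_k$, and call it $\Lambda$-admissible. They show that these subspaces give good eigenvalue and low-rank approximations, and that standard iterative methods get close to them. They also show that the \emph{class} of $\Lambda$-admissible subspaces is well conditioned: in the Hausdorff distance, its condition number is at most $(\lambda_j-\lambda_{j+1})^{-1}+(\lambda_k-\lambda_{k+1})^{-1}$.

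An algorithm, however, returns one subspace, and it is usually not told where the cluster ends. It cannot make this choice continuously for all matrices. This is already visible for $n=2$, in the behavior of eigenvectors around a conical intersection \cite{HL}. Thus, every algorithm has to divide its inputs into cases, and the question that we study here is how many cases are needed.

This question was introduced for polynomial equations by Smale \cite{Sma}. He called the least number of branchings of an algorithm the \emph{topological complexity} of the problem, and bounded it from below by means of the genus of Schwarz \cite{Sch}. Vassiliev \cite{Vas} then showed that approximating all the roots of a complex polynomial of prime power degree $n$, with enough accuracy, has topological complexity $n-1$. For the computation of a unit eigenvector, a linear lower bound follows from the Borsuk--Ulam theorem, but it only reflects the choice of a sign or a phase. That choice is absent when the output is a subspace, and for this case we know of no earlier bound beyond the fact that one continuous map is not enough.

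Our main result gives the exact answer. Fix $\delta>0$, and let the cluster consist of the eigenvalues at distance less than $\delta$ from $(\lambda_h+\lambda_{h+1})/2$. Call a \emph{rule} a continuous map, defined on an open set of matrices, whose values are admissible subspaces. We prove that, for real and for complex matrices and for every $1\le h<n$,
\begin{center}
\emph{$n$ rules can cover all self-adjoint $n\times n$ matrices, and $n-1$ rules cannot.}
\end{center}
For $\|A\|_2\le1$ and tolerances below $1/2$, the same holds under three weaker accuracy requirements, and the topological complexity of approximating an admissible subspace is $n-1$.

The upper bound is elementary and quantitative. Add $\delta$ to the first $i$ diagonal entries of $A$, for $i=0,\ldots,n-1$. By interlacing, one of these matrices has an eigen-gap of at least $\delta/n$ at the index $h$, so its dominant eigenspace has condition number at most $n/\delta$. Eigen-gaps are usually created with random perturbations (see \cite{BGKS,MMM}); for a single index, this short fixed list is enough.

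The lower bound is the main part of the work. It applies to any rules that avoid the grossest errors, namely being orthogonal to an eigenvector far above the cut or containing one far below it. For $h=1$ it follows from Brouwer's theorem, but that argument breaks down for general $h$. Instead, we apply the join construction of Schwarz \cite{Sch} over the stratification of self-adjoint matrices by eigenvalue multiplicities (see \cite{Arn}). The new ingredient is an exact sequence for the cohomology of tuples of subspaces that are compatible with a flag. Its proof uses a decomposition in the spirit of the pavings of spanning configurations in \cite{Rho}.

We also consider the setting of \cite{AM}, where $j$ and $k$ are prescribed and there are eigen-gaps at both indices. With $m=k-j$, we show that $n-m+1$ rules suffice. For real matrices with $h-j$ and $k-h$ odd, at least $n-m$ are needed, so the good conditioning of the class is not inherited by any single choice. On the other hand, for real matrices and $m=3$, two rules suffice in every dimension. We do not determine the exact number for a general prescribed cluster.

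In Section \ref{prelis} we fix notation and recall the facts that we use. Section \ref{rules} introduces rules and the problems that they solve. The main results are stated in Section \ref{main} and illustrated in Section \ref{examples}. All the proofs are collected in Section \ref{proofs}.

\section{Preliminaries}\label{prelis}

\subsection{General notation}

We let $\K=\R$ or $\C$ and fix integers $1\le h<n$. We write $\cH$ for the real vector space of self-adjoint matrices in $\K^{n\times n}$, and $\cH_0$ for those with zero trace. The Grassmannian of $h$-dimensional subspaces of $\K^n$ is $\cG_{n,h}$, and $P_\cS$ is the orthogonal projection onto $\cS$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The diagonal matrix of principal angles between $\cS$ and $\cT$ is $\Theta(\cS,\cT)$.

The eigenvalues of $A\in\cH$ are $\lambda_1(A)\ge\ldots\ge\lambda_n(A)$, and we set
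\[
\gamma_p(A)=\lambda_p(A)-\lambda_{p+1}(A)\quad(1\le p<n),\qquad
\mu(A)=\tfrac12\big(\lambda_h(A)+\lambda_{h+1}(A)\big),
\]
with $\gamma_0=\gamma_n=\infty$. For $0\le i\le n$, $E_i=\diag(1,\ldots,1,0,\ldots,0)$ is the projection onto the first $i$ coordinates.

\subsection{Dominant eigenspaces and $\Lambda$-admissible subspaces}

A $p$-dimensional \emph{dominant eigenspace} of $A$ is a subspace spanned by orthonormal eigenvectors for $\lambda_1,\ldots,\lambda_p$. If $\gamma_p(A)>0$, it is unique and depends continuously on $A$, and we denote it by $\cX_p(A)$. By Ky Fan's principle \cite{Bha},
\begin{equation}\label{kyfan}
\tr(P_\cS A)\le\lambda_1(A)+\ldots+\lambda_h(A)\qquad\text{for }\cS\in\cG_{n,h},
\end{equation}
with equality if and only if $\cS$ is a dominant eigenspace. We also use the interlacing inequality
\begin{equation}\label{interlace}
\lambda_{p+1}(A+xx^*)\le\lambda_p(A)\qquad\text{for }x\in\K^n .
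\end{equation}

Let $0\le j<h<k\le n$ and assume that $\gamma_j(A),\gamma_k(A)>0$. Following \cite{AM}, a subspace $\cS\in\cG_{n,h}$ is \emph{$\Lambda$-admissible} for these indices if $\cX_j(A)\subset\cS\subset\cX_k(A)$. The condition $k\le\operatorname{rank}A$ of \cite{AM} is not needed here.

\subsection{Some facts from algebraic topology}\label{topo}

Unless stated otherwise, cohomology has coefficients in $\mathbb Z/2$, and $H_c^*$ denotes cohomology with compact supports (see \cite{Bre}). It is contravariant for proper maps and invariant under proper homotopies. It vanishes above the dimension of a locally compact semialgebraic set, and $H_c^{s+q}(\R^s\times Z)=H^q(Z)$ for a closed manifold $Z$. A closed subset $C\subset Y$ gives a natural long exact sequence
\[
\ldots\to H^q_c(Y\setminus C)\to H^q_c(Y)\to H_c^q(C)\to H_c^{q+1}(Y\setminus C)\to\ldots
\]
We will also use the following results.

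\begin{enumerate}
\item[(T1)] A finite filtration $\emptyset=Y_{-1}\subset Y_0\subset Y_1\subset\ldots$ of $Y$ by closed sets gives a spectral sequence with $\mathsf E_1^{s,q}=H_c^{s+q}(Y_s\setminus Y_{s-1})$. The kernel of the restriction $H_c^*(Y)\to H_c^*(Y_{g-1})$ has a filtration with quotients $\mathsf E_\infty^{s,*}$, $s\ge g$.
\item[(T2)] Let $V$ be a real vector bundle over a compact manifold $B$. The cohomology of its Grassmann bundle is the $H^*(B)$-algebra generated by the Stiefel--Whitney classes of the tautological subbundle $V'$ and quotient $V''$, subject only to $w(V')\,w(V'')=w(V)$. The same presentation holds for complex bundles, with the Chern classes mod $2$ (see \cite{Bor}).
\item[(T3)] If $Y\to B$ is a smooth bundle of closed manifolds whose fiber has non-zero Euler characteristic, then $H^*(B;\mathbb Q)\to H^*(Y;\mathbb Q)$ is injective \cite{BG}. The Grassmannian of $p$-planes in $\R^{p+q}$ has non-zero Euler characteristic unless $p$ and $q$ are both odd.
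\end{enumerate}

\section{Introducing continuous rules}\label{rules}

When no information on the spectrum is given, the cluster has to be defined by a tolerance.

\begin{fed}\label{def adm}
Let $A\in\cH$ and $\delta>0$. A subspace $\cS\in\cG_{n,h}$ is \emph{$\delta$-admissible} for $A$ if it contains every eigenvector with eigenvalue at least $\mu(A)+\delta$, and is orthogonal to every eigenvector with eigenvalue at most $\mu(A)-\delta$.
\end{fed}

\begin{rem}[$\delta$-admissible and $\Lambda$-admissible subspaces]\label{rem adm}
If $\gamma_h(A)\ge2\delta$, the only $\delta$-admissible subspace is $\cX_h(A)$. Otherwise, let $\lambda_{j+1},\ldots,\lambda_k$ be the eigenvalues in $(\mu(A)-\delta,\mu(A)+\delta)$. Then $j<h<k$, the spread of this cluster is less than $2\delta$, and the $\delta$-admissible subspaces are exactly the $\Lambda$-admissible ones for $j$ and $k$. In both cases, a $\delta$-admissible $\cS$ respects every large eigen-gap:
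\begin{equation}\label{large gaps}
\gamma_p(A)\ge2\delta\quad\Longrightarrow\quad
\cX_p(A)\subset\cS\ \text{ if }p\le h,\qquad \cS\subset\cX_p(A)\ \text{ if }p\ge h .
\end{equation}
Indeed, $\lambda_p\ge\mu+\delta$ in the first case and $\lambda_{p+1}\le\mu-\delta$ in the second.
\end{rem}

\begin{fed}
Consider a set of inputs in $\cH$ and, for each input, a set of subspaces in $\cG_{n,h}$ that are its solutions. A \emph{rule} is a continuous map $U\to\cG_{n,h}$, defined on a relatively open set $U$ of inputs, that assigns a solution to each $A\in U$. The \emph{genus} of the problem is the least number of rules whose domains cover all the inputs.
\end{fed}

This is the genus of Schwarz \cite{Sch}. The domains need not be connected, and there is no restriction on how a rule is evaluated.

\begin{rem}[Rules and algorithms]
Following Smale \cite{Sma}, an \emph{algorithm} is a finite computation tree. Its nodes either perform an arithmetic operation on real numbers (real constants are allowed, and no division by zero occurs on the inputs) or branch in two according to the sign of a computed number. Each leaf returns an output. The \emph{topological complexity} of a problem is the least number of branching nodes in an algorithm that solves it, which is one less than the least number of leaves. It does not measure arithmetic cost.
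\end{rem}

Our lower bound concerns a much weaker requirement than Definition \ref{def adm}, imposed only on the compact set
\[
\cN=\{F\in\cH:\ \|F\|_2\le1,\ \mu(F)=0\}.
\]
Notice that $\lambda_h(F)\ge0\ge\lambda_{h+1}(F)$ for $F\in\cN$.

\begin{fed}
A subspace $\cS\in\cG_{n,h}$ is \emph{acceptable} for $F\in\cN$ if
\[
\ker(I-F)\cap\cS^\perp=\{0\}\qquad\text{and}\qquad\ker(I+F)\cap\cS=\{0\}.
\]
\end{fed}

Equivalently, $I-F$ is injective on $\cS^\perp$ and $I+F$ is injective on $\cS$. Hence, acceptability is an open condition on the pair $(F,\cS)$.

\section{Main results}\label{main}

Throughout this section $\K=\R$ or $\C$ and $1\le h<n$ are arbitrary, unless stated otherwise.

\subsection{Opening an eigen-gap with $n$ fixed perturbations}

\begin{teo}\label{teo upper}
For every $A\in\cH$ and $\delta>0$,
\begin{equation}\label{sum gaps}
\sum_{i=0}^{n-1}\gamma_h(A+\delta E_i)\ \ge\ \delta .
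\end{equation}
In particular, $\gamma_h(A+\delta E_i)\ge\delta/n$ for some $0\le i<n$. For this $i$, the subspace $\cX_h(B+\delta E_i)$ is defined for all $B\in\cH$ with $\|A-B\|_2<\delta/(2n)$, and for every unitarily invariant norm
\[
\big\|\sin\Theta\big(\cX_h(A+\delta E_i),\,\cX_h(B+\delta E_i)\big)\big\|\le\frac{2n}{\delta}\,\|A-B\| .
\]
\end{teo}
\begin{proof} See Section \ref{proof upper}. \end{proof}

\subsection{A lower bound for the number of rules}

\begin{teo}\label{teo lower}
Consider any family of rules for the problem of finding an acceptable subspace, whose domains cover $\cN$. Then some matrix lies in the domains of at least $n$ of the rules. In particular, there are at least $n$ rules.
\end{teo}
\begin{proof} See Section \ref{proof lower}. \end{proof}

\begin{rem}[Iterative methods]
Fix a starting block, a number of steps of the Subspace Iteration Method or of the block Krylov method, and extract an $h$-dimensional subspace by the Rayleigh--Ritz method. This is a rule on the open subset of $\cN$ where the computed basis has full rank, the Ritz values at $h$ and $h+1$ differ, and the output is acceptable. By Theorem \ref{teo lower}, given any $n-1$ such choices, there is a single matrix at which each of them violates one of these conditions. Oversampling and further iterations do not change this.
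\end{rem}

\subsection{The exact genus and topological complexity}

Let $\theta_1\ge\ldots\ge\theta_h$ be the Ritz values of $A$ on $\cS$, so that $\theta_i\le\lambda_i$ and $\sum_i\theta_i=\tr(P_\cS A)$. For positive semidefinite $A$, let $A_h$ be a truncated eigendecomposition of rank at most $h$.

\begin{teo}\label{teo exact}
Take as inputs the matrices $A\in\cH$ with $\|A\|_2\le1$. The problem of finding $\cS\in\cG_{n,h}$ has genus exactly $n$ under each of the following requirements:
\begin{enumerate}
\item $\cS$ is $\delta$-admissible for $A$, where $0<\delta\le1$;
\item $\cS$ is a dominant eigenspace of some $B\in\cH$ with $\|A-B\|_2\le\varepsilon$, where $0<\varepsilon<1/2$;
\item $\sum_{i=1}^h(\lambda_i-\theta_i)\le\varepsilon$, where $0<\varepsilon<1$;
\item $\|A-P_\cS AP_\cS\|_F^2\le\|A-A_h\|_F^2+\varepsilon$, where $0<\varepsilon<1/2$ and the inputs are also positive semidefinite.
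\end{enumerate}
The first problem also has genus $n$ when the inputs are all of $\cH$, for every $\delta>0$.
\end{teo}

\begin{cor}\label{cor smale}
Let $0<\delta\le1$ and $0<\varepsilon<1/2$. Consider the problem of computing, from $A\in\cH$ with $\|A\|_2\le1$, a matrix $Q$ such that $\|Q-P_\cS\|_2\le\varepsilon$ for some $\delta$-admissible $\cS$. Its topological complexity is $n-1$. The least possible worst-case number of branchings in a single run is $\lceil\log_2n\rceil$.
\end{cor}
\begin{proof} For both results, see Section \ref{proof exact}. \end{proof}

\subsection{The case of a prescribed cluster}

Fix $0\le j<h<k\le n$ and let
\[
\cA_{j,k}=\{A\in\cH:\ \gamma_j(A)>0,\ \gamma_k(A)>0\}.
\]
This is the domain on which the sensitivity of the class of $\Lambda$-admissible subspaces is studied in \cite[Section 4.4]{AM}.

\begin{teo}\label{teo cluster}
Let $m=k-j$, and let $g$ be the genus of the problem of finding a $\Lambda$-admissible subspace for the indices $j$ and $k$, with inputs in $\cA_{j,k}$.
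\begin{enumerate}
\item We always have $g\le n-m+1$.
\item Let $\K=\R$, and let $h-j$ and $k-h$ be odd. Then $g\ge n-m$. If moreover $j$ or $n-k$ is even, then $g=n-m+1$.
\item If $\K=\R$ and $m=3$, then $g\le2$.
\end{enumerate}
\end{teo}
\begin{proof} See Section \ref{proof cluster}. \end{proof}

For example, let $\K=\R$, $j=0$ and $h=1$. Choosing a line inside a separated two-dimensional dominant eigenspace takes exactly $n-1$ rules, while choosing a line inside a three-dimensional one takes at most two.

\section{Examples}\label{examples}

\begin{exa}[Eq.~\eqref{sum gaps} is sharp]
Let $A=\frac\delta n\diag(1,\ldots,n)$. The eigenvalues of $A+\delta E_i$ are $\frac\delta n(i+1),\ldots,\frac\delta n(i+n)$. Hence $\gamma_h(A+\delta E_i)=\delta/n$ for all $i$ and $h$.
\end{exa}

\begin{exa}[A direct argument for $h=1$]
Suppose that $\cS_1,\ldots,\cS_g$ are rules for $\delta$-admissible lines whose domains cover $\cH$. Take a subordinate partition of unity $(\varphi_c)$ and set $M(A)=\sum_c\varphi_c(A)P_{\cS_c(A)}$. Then $A\mapsto M(A)-I/n$ is a continuous vector field on $\cH_0$. It points outwards on large spheres, since $\tr(M(A)A)\ge\lambda_1(A)-2\delta$. By Brouwer's theorem, $M(A)=I/n$ for some $A$, and comparing ranks gives $g\ge n$.

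For general $h$, the same argument reaches the matrix $\frac hnI$. When $n=2h$, this is the average of only two projections of rank $h$. The proof of Theorem \ref{teo lower} therefore has to keep track of the whole tuple of subspaces, and not only of their average.
\end{exa}

\section{Several proofs}\label{proofs}

\subsection{Proof of Theorem \ref{teo upper}}\label{proof upper}

Let $B_i=A+\delta E_i$. Since $B_{i+1}-B_i$ is positive semidefinite of rank one, Eq.~\eqref{interlace} gives
\[
\lambda_{h+1}(B_{i+1})-\lambda_{h+1}(B_i)\le\lambda_h(B_i)-\lambda_{h+1}(B_i)=\gamma_h(B_i).
\]
We add these inequalities for $0\le i<n$. As $B_0=A$ and $B_n=A+\delta I$, the left-hand sides add up to $\delta$, which proves Eq.~\eqref{sum gaps}.

Now let $\gamma_h(B_i)\ge\delta/n$ and $\|A-B\|_2<\delta/(2n)$. By Weyl's inequality, $\gamma_h(B+\delta E_i)>0$ and $\lambda_h(B+\delta E_i)-\lambda_{h+1}(B_i)>\delta/(2n)$. The last assertion follows from the Davis--Kahan theorem \cite[Theorem VII.3.1]{Bha}. \qed

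\subsection{From acceptable to admissible subspaces}

Let $\tau(x)=\max\{-1,\min\{x,1\}\}$. For $\delta>0$, define the continuous map
\[
F_\delta:\cH\to\cN,\qquad F_\delta(A)=\tau\Big(\frac{A-\mu(A)I}{\delta}\Big).
\]
It takes values in $\cN$ because $\tau$ is odd and non-decreasing. A subspace is $\delta$-admissible for $A$ exactly when it contains $\ker(I-F_\delta(A))$ and is orthogonal to $\ker(I+F_\delta(A))$.

\begin{lem}\label{lem correct}
If $\cS$ is acceptable for $F\in\cN$, set
\[
\cR(F,\cS)=\{(I+F)y:\ y\in\K^n,\ (I-F)y\in\cS\}.
\]
This subspace has dimension $h$ and depends continuously on the acceptable pair $(F,\cS)$. If $F=F_\delta(A)$, then it is $\delta$-admissible for $A$.
\end{lem}

\begin{proof}
Let $\cY=\ker\big((I-P_\cS)(I-F)\big)$, so that $\cR(F,\cS)=(I+F)\cY$. The adjoint $(I-F)(I-P_\cS)$ has rank $n-h$, since $I-F$ is injective on $\cS^\perp$. Hence $\dim\cY=h$. If $y\in\cY$ and $(I+F)y=0$, then $2y=(I-F)y$ lies in $\cS\cap\ker(I+F)$, so $y=0$. Thus $\dim\cR(F,\cS)=h$. Continuity follows because kernels and ranges of matrices of constant rank vary continuously.

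Finally, $\ker(I-F)$ is contained in $\cY$ and is mapped onto itself by $I+F$, while the range of $I+F$ is orthogonal to $\ker(I+F)$.
\end{proof}

\subsection{An exact sequence}

\begin{nota}
For $L\subset\{1,\ldots,n-1\}$, a \emph{flag of type $L$} is a nested family $(\cX_p)_{p\in L}$ of subspaces of $\K^n$ with $\dim\cX_p=p$. We say that $\cS\in\cG_{n,h}$ is \emph{compatible} with the flag if, for all $p\in L$,
\[
\cX_p\subset\cS\ \text{ when }p\le h,\qquad\cS\subset\cX_p\ \text{ when }p\ge h .
\]
For a finite non-empty set $T$, let
\[
Z_L^T=\big\{\big((\cX_p)_{p\in L},(\cS_c)_{c\in T}\big):\ \text{every }\cS_c\text{ is compatible with the flag }(\cX_p)_{p\in L}\big\}.
\]
If $L'\subset L$ and $\emptyset\ne T'\subset T$, there is a forgetful map $Z_L^T\to Z_{L'}^{T'}$.
\end{nota}

Put $\cX_0=\{0\}$ and $\cX_n=\K^n$. Let $u$ be the largest element of $L\cup\{0\}$ with $u\le h$, and let $v$ be the smallest element of $L\cup\{n\}$ with $v\ge h$. Compatibility means that $\cX_u\subset\cS\subset\cX_v$. Hence $Z_L^T$ is a closed manifold, obtained from a point by a tower of Grassmann bundles.

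\begin{pro}\label{pro exact}
Fix $T$ and consider the cochain complex
\begin{equation}\label{complex}
H^*(Z_\emptyset^T)\longrightarrow\bigoplus_{|L|=1}H^*(Z_L^T)\longrightarrow\ldots\longrightarrow\bigoplus_{|L|=n-1}H^*(Z_L^T)\longrightarrow0,
\end{equation}
whose differential is the sum of the pullbacks by the maps $Z_L^T\to Z^T_{L\setminus\{p\}}$. This complex is exact at every position $|L|\ge1$.
\end{pro}

\begin{proof}
No signs are needed in the differential, since the coefficients are in $\mathbb Z/2$. Take $T=\{1,\ldots,r\}$ and write $Z_L=Z_L^T$. For a tuple $(\cS_1,\ldots,\cS_r)$, let
\[
\cI_c=\cS_1\cap\ldots\cap\cS_c,\qquad\cJ_c=\cS_1+\ldots+\cS_c .
\]
For $0\le\alpha\le h\le\beta\le n$, let $Z_L(\alpha,\beta)$ be the subset of $Z_L$ where $\dim\cI_r=\alpha$ and $\dim\cJ_r=\beta$. In Steps 1--3 we assume that $\K=\C$.

\medskip\noindent
\emph{Step 1: $H_c^*(Z_L(\alpha,\beta))$ vanishes in odd degrees.}
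Partition $Z_L(\alpha,\beta)$ according to the list of numbers
\[
a_c=\dim(\cS_c\cap\cI_{c-1}),\qquad b_c=\dim(\cS_c\cap\cJ_{c-1}),\qquad c=2,\ldots,r .
\]
Each entry of $(a_2,b_2,\ldots,a_r,b_r)$ is upper semicontinuous on the set where the preceding entries are fixed. Thus, in decreasing lexicographic order, the pieces are the successive differences of a filtration by closed sets. By the long exact sequences, it is enough to prove the claim for one non-empty piece.

Such a piece is a tower of fiber bundles. We first choose $\cS_1\in\cG_{n,h}$. Suppose that $\cS_1,\ldots,\cS_{c-1}$ have been chosen, and write $\cI=\cI_{c-1}$ and $\cJ=\cJ_{c-1}$; these have constant dimensions on the piece. We choose $\cS_c$ in three stages.
\begin{itemize}
\item We choose $\cT_1=\cS_c\cap\cI$, $\cT_2=(\cS_c\cap\cJ)+\cI$ and $\cT_3=\cS_c+\cJ$. They range over a product of Grassmannians of $\cI$, $\cJ/\cI$ and $\C^n/\cJ$.
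\item We choose $\cS'=\cS_c\cap\cJ$. Here $\cS'/\cT_1$ is an arbitrary complement of $\cI/\cT_1$ in $\cT_2/\cT_1$.
\item We choose $\cS_c$. Here $\cS_c/\cS'$ is an arbitrary complement of $\cJ/\cS'$ in $\cT_3/\cS'$.
\end{itemize}
The complements of a given subspace form an affine space. After $\cS_r$, we choose the flag, which amounts to choosing a flag in $\cI_r$ and a flag in $\C^n/\cJ_r$.

All the fibers in this tower are simply connected complex manifolds without odd cohomology. By the Serre spectral sequence, the piece has the same properties. Poincar\'e duality now gives the claim for $H_c^*$.

\medskip\noindent
\emph{Step 2: the complex of one stratum.}
The forgetful maps between the sets $Z_L(\alpha,\beta)$ are proper. Hence they define a complex
\[
K^\bullet(\alpha,\beta)=\bigoplus_{|L|=\bullet}H_c^*(Z_L(\alpha,\beta)).
\]
We claim that it is exact at every position $|L|\ge1$. If $(\alpha,\beta)=(0,n)$, then $Z_L(0,n)$ is empty for $L\ne\emptyset$, and the claim is clear.

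Otherwise, let $p=\alpha$ if $\alpha\ge1$, and let $p=\beta$ if $\alpha=0$. Then $1\le p\le n-1$. The $p$-dimensional member of a compatible flag must be $\cI_r$ in the first case and $\cJ_r$ in the second. This subspace varies continuously on the stratum, and it is nested with all the members of any compatible flag. Therefore
\[
Z_{L\cup\{p\}}(\alpha,\beta)\longrightarrow Z_L(\alpha,\beta)
\]
is a homeomorphism whenever $p\notin L$. Separating the sets $L$ that contain $p$ from those that do not, we see that $K^\bullet(\alpha,\beta)$ is, up to a shift, the mapping cone of an isomorphism. So it is exact at every position.

\medskip\noindent
\emph{Step 3: the complex case.}
The subset $Z_L^{\le e}$ of $Z_L$ where $\dim\cJ_r-\dim\cI_r\le e$ is closed. By semicontinuity of these two dimensions, $Z_L^{\le e}\setminus Z_L^{\le e-1}$ is the topological disjoint union of the sets $Z_L(\alpha,\beta)$ with $\beta-\alpha=e$. By Step 1 and induction on $e$, all these spaces have $H_c^*$ concentrated in even degrees. Thus the connecting maps vanish, and we obtain short exact sequences of complexes
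\[
0\to\bigoplus_{\beta-\alpha=e}K^\bullet(\alpha,\beta)\to\bigoplus_{|L|=\bullet}H^*(Z_L^{\le e})\to\bigoplus_{|L|=\bullet}H^*(Z_L^{\le e-1})\to0 .
\]
By Step 2 and induction on $e$, the middle complex is exact at the positions $|L|\ge1$. For $e=n$, it is the complex \eqref{complex}.

\medskip\noindent
\emph{Step 4: the real case.}
By (T2), the ring $H^*(Z_L)$ is generated by the characteristic classes of the successive quotients of the flag and of the bundles $\cS_c/\cX_u$ and $\cX_v/\cS_c$. The relations are the same for $\K=\R$, with Stiefel--Whitney classes, as for $\K=\C$, with Chern classes mod $2$. This gives an isomorphism from the real ring to the complex ring that doubles degrees.

Under a forgetful map, each of the bundles just listed pulls back to an iterated extension of such bundles. So the pullback of each generator is given, over both fields, by the same instance of Whitney's product formula. Hence the real and complex versions of \eqref{complex} are isomorphic complexes, and the real case follows from Step 3.
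\end{proof}

\subsection{Proof of Theorem \ref{teo lower}}\label{proof lower}

For $A\in\cH_0$, let $L(A)=\{1\le p<n:\ \gamma_p(A)>0\}$. Then
\begin{equation}\label{coords}
A=\sum_{p\in L(A)}\gamma_p(A)\Big(P_{\cX_p(A)}-\frac pnI\Big).
\end{equation}
Thus, $A$ is determined by its positive eigen-gaps and by the flag $(\cX_p(A))_{p\in L(A)}$, and these data can be prescribed arbitrarily. The $h$-dimensional dominant eigenspaces of $A$ are exactly the subspaces that are compatible with this flag.

Fix $g\ge1$. We realize the join of $g$ copies of $\cG_{n,h}$ as the compact set
\[
\cM=\Big\{(\varphi_1P_{\cS_1},\ldots,\varphi_gP_{\cS_g}):\ \varphi_c\ge0,\ \sum_c\varphi_c=1,\ \cS_c\in\cG_{n,h}\Big\}\subset\cH^g .
\]
For $M=(M_1,\ldots,M_g)\in\cM$, let $T(M)=\{c:\ M_c\ne0\}$. Consider the closed semialgebraic set
\[
\cZ=\Big\{(A,M)\in\cH_0\times\cM:\ \sum_c\tr(M_cA)=\lambda_1(A)+\ldots+\lambda_h(A)\Big\}.
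\]
By Eq.~\eqref{kyfan}, $(A,M)\in\cZ$ if and only if $\cS_c$ is a dominant eigenspace of $A$ for every $c\in T(M)$. The projection $\pi:\cZ\to\cH_0$ is proper. Let $D=\dim\cH_0$, and let $\omega$ be the non-zero element of $H_c^D(\cH_0)\cong\mathbb Z/2$.

\begin{pro}\label{pro vanish}
If $g\le n-1$, then $\pi^*\omega=0$.
\end{pro}

\begin{proof}
The functions $|L(A)|$ and $|T(M)|$ are lower semicontinuous. Hence the sets
\[
\cZ_s=\{(A,M)\in\cZ:\ |L(A)|+|T(M)|-1\le s\}
\]
form a finite filtration of $\cZ$ by closed sets. We compute the first page of its spectral sequence, as is done for simplicial spaces in \cite{Seg}.

For $L\subset\{1,\ldots,n-1\}$ and $\emptyset\ne T\subset\{1,\ldots,g\}$, let $\Delta^T$ be the simplex of weights $(\varphi_c)_{c\in T}$ and put $\Pi_L^T=[0,\infty)^L\times\Delta^T$. This is a convex polyhedron of dimension $|L|+|T|-1$. Define a proper map $\chi_L^T:\Pi_L^T\times Z_L^T\to\cZ$ by
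\[
\big(t,\varphi,(\cX_p),(\cS_c)\big)\longmapsto
\Big(\sum_{p\in L}t_p\big(P_{\cX_p}-\tfrac pnI\big),\ (\varphi_cP_{\cS_c})_c\Big),
\]
where the entries with $c\notin T$ are zero. By Eq.~\eqref{coords}, these maps identify $\cZ_s\setminus\cZ_{s-1}$ with the topological disjoint union of the spaces $\operatorname{int}(\Pi_L^T)\times Z_L^T$, for $|L|+|T|-1=s$. Therefore
\[
\mathsf E_1^{s,q}=\bigoplus_{|L|+|T|-1=s}H^q(Z_L^T).
\]

The facets of $\Pi_L^T$ are $\{t_p=0\}$ for $p\in L$ and, if $|T|\ge2$, $\{\varphi_c=0\}$ for $c\in T$. On such a facet, $\chi_L^T$ is the forgetful map followed by $\chi^T_{L\setminus\{p\}}$ or $\chi_L^{T\setminus\{c\}}$, respectively. In a convex polyhedron, the connecting map sends the generator of $H_c^*$ of each open facet to the generator of $H_c^*$ of the interior. By naturality with respect to $\chi_L^T$, the differential $d_1$ is the sum of the pullbacks by these forgetful maps.

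Thus $\mathsf E_1$ is the total complex of a double complex with indices $|L|$ and $|T|-1$. By Proposition \ref{pro exact}, its cohomology in the first direction is concentrated in $|L|=0$. Since $|T|-1\le g-1$, it follows that $\mathsf E_2^{s,*}=0$ for $s\ge g$. By (T1), the restriction
\[
H_c^*(\cZ)\longrightarrow H_c^*(\cZ_{g-1})
\]
is injective.

Now let $g\le n-1$. If $(A,M)\in\cZ_{g-1}$, then $|L(A)|\le n-2$. So $\pi$ maps $\cZ_{g-1}$ into the set $\Sigma\subset\cH_0$ of matrices with a repeated eigenvalue. This is a closed semialgebraic set of dimension less than $D$, and hence $\omega$ restricts to zero on it. Therefore $\pi^*\omega$ restricts to zero on $\cZ_{g-1}$, and by injectivity $\pi^*\omega=0$.
\end{proof}

\begin{pro}\label{pro lower}
Let $\delta>0$. If the domains of $g$ rules for $\delta$-admissible subspaces cover $\cH$, then $g\ge n$.
\end{pro}

\begin{proof}
Let $\cS_c:U_c\to\cG_{n,h}$ be the rules, and take a partition of unity with $\operatorname{supp}\varphi_c\subset U_c$. Then $M(A)=(\varphi_c(A)P_{\cS_c(A)})_{c=1}^g$ defines a continuous map $\cH_0\to\cM$. For $0\le t\le2\delta$, we shrink all the eigen-gaps by $t$:
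\[
\psi_t(A)=\sum_{p\in L(A)}\max\{\gamma_p(A)-t,0\}\Big(P_{\cX_p(A)}-\frac pnI\Big).
\]
This is continuous in $(t,A)$. Indeed, $P_{\cX_p(A)}$ is bounded, it is continuous where $\gamma_p(A)>0$, and its coefficient is at most $\gamma_p(A)$. Moreover, $\psi_0$ is the identity and $\|\psi_t(A)-A\|_2\le2n\delta$. Hence $(\psi_t)$ is a proper homotopy of $\cH_0$, and $\psi_{2\delta}^*\omega=\omega$.

The flag of $\psi_{2\delta}(A)$ consists of the subspaces $\cX_p(A)$ with $\gamma_p(A)>2\delta$. By Eq.~\eqref{large gaps}, $\cS_c(A)$ is compatible with this flag whenever $A\in U_c$. Therefore $\sigma(A)=(\psi_{2\delta}(A),M(A))$ defines a proper map $\sigma:\cH_0\to\cZ$, with $\pi\circ\sigma=\psi_{2\delta}$. It follows that $\sigma^*\pi^*\omega=\omega\ne0$. By Proposition \ref{pro vanish}, $g\ge n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo lower}]
Assume that every matrix in $\cN$ lies in at most $g$ of the domains. We must show that $g\ge n$.

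We first regroup the rules by a standard argument. Since $\cN$ is compact, we may assume that there are finitely many domains $U_\alpha$. Let $(\varphi_\alpha)$ be a subordinate partition of unity. For a non-empty set $\Gamma$ of indices, let $W_\Gamma$ be the open set where $\varphi_\alpha>0$ and $\varphi_\alpha>\varphi_\beta$ for all $\alpha\in\Gamma$ and $\beta\notin\Gamma$. Each $W_\Gamma$ lies in some $U_\alpha$, and the sets $W_\Gamma$ with the same value of $|\Gamma|$ are pairwise disjoint. So their union is the domain of a single rule. Every $F\in\cN$ belongs to $W_\Gamma$ for $\Gamma=\{\alpha:\varphi_\alpha(F)>0\}$, and this set has at most $g$ elements. We thus obtain $g$ rules $\cS_1,\ldots,\cS_g$ for acceptable subspaces, whose domains cover $\cN$.

By Lemma \ref{lem correct}, the maps $A\mapsto\cR\big(F_1(A),\cS_c(F_1(A))\big)$ are $g$ rules for $1$-admissible subspaces, and their domains cover $\cH$. Proposition \ref{pro lower} gives $g\ge n$.
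\end{proof}

\subsection{Proofs of Theorem \ref{teo exact} and Corollary \ref{cor smale}}\label{proof exact}

\begin{lem}\label{lem accept}
If $\cS$ satisfies one of the requirements 1, 2 or 3 of Theorem \ref{teo exact} for an input $F\in\cN$, then $\cS$ is acceptable for $F$.
\end{lem}

\begin{proof}
For requirement 1 this is immediate, since $\mu(F)=0$ and $\delta\le1$.

Under requirement 2, every unit vector $x\in\cS^\perp$ satisfies
\[
\langle Fx,x\rangle\le\lambda_{h+1}(B)+\varepsilon\le\lambda_{h+1}(F)+2\varepsilon<1 .
\]
In the same way, $\langle Fx,x\rangle>-1$ for every unit vector $x\in\cS$.

For requirement 3, let $F_+$ and $F_-$ be the positive and negative parts of $F$. Then $\sum_{i\le h}\lambda_i(F)=\tr F_+$, and so
\[
\sum_{i=1}^h(\lambda_i-\theta_i)=\tr\big((I-P_\cS)F_+\big)+\tr(P_\cS F_-).
\]
Both terms are non-negative. If $\cS$ is not acceptable, one of them is at least $1$.
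\end{proof}

\begin{proof}[Proof of Theorem \ref{teo exact}]
\emph{Lower bounds.} For requirements 1--3, restrict the rules to $\cN$ and apply Lemma \ref{lem accept} and Theorem \ref{teo lower}. For the last assertion, use Proposition \ref{pro lower}.

For requirement 4, given $F\in\cN$, apply the rules to $A=((I+F)/2)^{1/2}$. We have
\[
\|A-P_\cS AP_\cS\|_F^2-\|A-A_h\|_F^2=\sum_{i=1}^h\lambda_i(A)^2-\|P_\cS AP_\cS\|_F^2
\]
and $\|P_\cS AP_\cS\|_F^2\le\tr(P_\cS A^2)$. Hence $\sum_{i\le h}\lambda_i(F)-\tr(P_\cS F)\le2\varepsilon<1$. Thus $\cS$ is acceptable for $F$, and Theorem \ref{teo lower} applies again.

\emph{Upper bounds.} For $\eta>0$, consider the $n$ maps $A\mapsto\cX_h(A+\eta E_i)$, $0\le i<n$, defined where $\gamma_h(A+\eta E_i)>0$. By Theorem \ref{teo upper}, their domains cover $\cH$. For $\eta=\varepsilon$, they are rules for requirement 2. If $\cS=\cX_h(A+\eta E_i)$, then
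\[
\tr(P_\cS A)\ge\sum_{l=1}^h\lambda_l(A+\eta E_i)-h\eta\ge\sum_{l=1}^h\lambda_l(A)-h\eta .
\]
So $\eta=\varepsilon/h$ gives requirement 3. If $0\le A\le I$, then $\lambda_l^2-\theta_l^2\le2(\lambda_l-\theta_l)$, so $\eta=\varepsilon/(2h)$ gives requirement 4.

Finally, let $\delta>0$ be arbitrary. For $0\le i<n$, set
\begin{equation}\label{explicit}
\rho_i(A)=\gamma_h\big(F_\delta(A)+\tfrac14E_i\big),\qquad
\cS_i(A)=\cR\Big(F_\delta(A),\ \cX_h\big(F_\delta(A)+\tfrac14E_i\big)\Big).
\end{equation}
By Lemma \ref{lem accept} (requirement 2, with $\varepsilon=1/4$) and Lemma \ref{lem correct}, $\cS_i$ is a rule for $\delta$-admissible subspaces on $\{\rho_i>0\}$. These sets cover $\cH$, because $\sum_i\rho_i\ge1/4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor smale}]
Consider an algorithm that solves the problem. The operations on the path to a leaf define a continuous matrix function on the open set where no denominator vanishes, and this set contains every input that reaches the leaf. Let $Q$ be the self-adjoint part of this function. Let $U$ be the set of those $F\in\cN$ for which $Q(F)$ is defined, $\gamma_h(Q(F))>0$, and $\cT=\cX_h(Q(F))$ is acceptable for $F$. Then $U$ is open in $\cN$, and $F\mapsto\cT$ is a rule on $U$.

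Suppose that $F\in\cN$ reaches this leaf. Then $\|Q(F)-P_\cS\|_2<1/2$ for some $\delta$-admissible $\cS$. By Weyl's inequality, $\lambda_h(Q(F))>1/2>\lambda_{h+1}(Q(F))$. On unit vectors, the quadratic form of $Q(F)$ is greater than $1/2$ on $\cS$ and on $\cT$, and less than $1/2$ on $\cS^\perp$ and on $\cT^\perp$. Hence $\cS\cap\cT^\perp=\cS^\perp\cap\cT=\{0\}$. Since $\ker(I-F)\subset\cS$ and $\ker(I+F)\subset\cS^\perp$, we get $F\in U$.

The sets $U$ therefore cover $\cN$, and by Theorem \ref{teo lower} there are at least $n$ leaves. So there are at least $n-1$ branching nodes, and some run makes at least $\lceil\log_2n\rceil$ branchings (we may discard the leaves that no input reaches).

Conversely, consider Eq.~\eqref{explicit}. Choose polynomials $p_i$ in the real coordinates of $A$ with $|p_i-\rho_i|\le1/(16n)$ on the unit ball. Starting from $\{0,\ldots,n-1\}$, repeatedly split the current set of indices into two parts whose sizes differ by at most one, and keep a part on which the mean of the $p_i(A)$ is largest. This tree has $n$ leaves and at most $\lceil\log_2n\rceil$ branchings on each path. The mean never decreases, so the final index satisfies $p_i(A)\ge3/(16n)$, and hence $\rho_i(A)\ge1/(8n)$. On the compact set of inputs where this last inequality holds, $P_{\cS_i(A)}$ is continuous. By the Weierstrass theorem, it is within $\varepsilon$ of a matrix with polynomial entries, which we take as the output of the $i$-th leaf.
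\end{proof}

\subsection{Proof of Theorem \ref{teo cluster}}\label{proof cluster}

Let $a=h-j$ and $b=k-h$. For $A\in\cA_{j,k}$, let $\cV(A)=\cX_k(A)\cap\cX_j(A)^\perp$. This is an $m$-dimensional subspace that depends continuously on $A$. The $\Lambda$-admissible subspaces are the sums $\cX_j(A)\oplus\cV'$, where $\cV'\subset\cV(A)$ and $\dim\cV'=a$.

\medskip\noindent
\emph{Item 1.} Let $B_i$ be the compression of $E_i$ to $\cV(A)$, so that $0\le B_i\le I$. Since $B_a$ has rank at most $a$, we have $\lambda_{a+1}(B_a)=0$. Since $I-B_{n-b}$ has rank at most $b$, we have $\lambda_a(B_{n-b})=1$. Also, $\lambda_{a+1}(B_{i+1})\le\lambda_a(B_i)$ by Eq.~\eqref{interlace}. Hence
\[
\sum_{i=a}^{n-b}\gamma_a(B_i)\ge\lambda_a(B_{n-b})-\lambda_{a+1}(B_a)=1 .
\]
So the domains of the $n-m+1$ rules $A\mapsto\cX_j(A)\oplus\cX_a(B_i)$, $a\le i\le n-b$, cover $\cA_{j,k}$.

\medskip\noindent
\emph{Item 2.} Here we use rational coefficients. We may assume that $m<n$. Notice that $m$ is even. Let $G$ be the Grassmannian of oriented $m$-planes in $\R^n$, and let $e$ be the Euler class of its tautological bundle $V$.

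We first check that $e^{n-m}\ne0$. Projecting the first $n-m$ coordinate vectors onto the plane gives a section of $V^{\oplus(n-m)}$. It has exactly two zeros, both transversal: the span of the last $m$ coordinate vectors, with its two orientations. Reversing the orientation of the plane multiplies the orientations of both $V^{\oplus(n-m)}$ and $TG=\operatorname{Hom}(V,V^\perp)$ by $(-1)^{n-m}$, because $m$ is even. Thus the two zeros have the same index, and $\langle e^{n-m},[G]\rangle=\pm2$.

Let $Y$ be the manifold of pairs $(\cV,\cX)$, where $\cV\in G$ and $\cX\subset\cV^\perp$ has dimension $j$. If $j$ or $n-k$ is even, (T3) shows that $e^{n-m}$ remains non-zero on $Y$. Apply $g$ rules that cover $\cA_{j,k}$ to the matrices $2P_\cX+P_\cV$. We obtain $g$ open sets that cover $Y$, over each of which $V$ splits into subbundles of odd ranks $a$ and $b$.

On a double cover of such an open set, both subbundles are oriented. Their rational Euler classes vanish, because their ranks are odd, and therefore so does $e$. Finite covers induce injections in rational cohomology, so $e$ vanishes on the open set itself. A class that vanishes on each of the $g$ sets of an open cover has zero $g$-th power. Hence $g\ge n-m+1$, and item 1 gives equality.

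If $j$ and $n-k$ are both odd, we consider only the pairs in which $\cX$ contains the last coordinate vector. The same argument, with $n-1$ and $j-1$ in place of $n$ and $j$, gives $g\ge n-m$.

\medskip\noindent
\emph{Item 3.} We use an equivariant self-map of degree zero of $S^4$, an idea that goes back to Conner and Montgomery \cite{CM}. Identify $S^4$ with the traceless real symmetric $3\times3$ matrices of Frobenius norm one. The square of such a matrix $B$ is never scalar, since three non-zero real numbers of equal modulus cannot add up to zero. So we can define
\[
f:S^4\to S^4,\qquad f(B)=\frac{B^2-I/3}{\|B^2-I/3\|_F}.
\]
This map commutes with orthogonal conjugation. Since $f(-B)=f(B)$ and the antipodal map of $S^4$ has degree $-1$, $f$ has degree zero. Hence it is null-homotopic.

Consider the $S^4$-bundle over $\cG_{n,3}$ whose fiber at $\cV$ consists of the traceless symmetric operators on $\cV$ of Frobenius norm one. The map $f$ acts on its fibers. We build a section by induction on the skeleta of a finite cell decomposition of $\cG_{n,3}$. If $s$ is a section over the $(d-1)$-skeleton, then so is $f\circ s$. In an orthonormal trivialization over a $d$-cell, the boundary values of $f\circ s$ factor through $f$, so they are null-homotopic. Thus $f\circ s$ extends to the $d$-skeleton.

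After finitely many steps we obtain a non-scalar symmetric operator $B(\cV)$ on each $\cV\in\cG_{n,3}$, which depends continuously on $\cV$. The two open sets where $\gamma_1(B(\cV(A)))>0$ and $\gamma_2(B(\cV(A)))>0$ cover $\cA_{j,k}$. On the first, the largest eigenvalue of $B(\cV(A))$ is simple, and on the second, the smallest one is. So each set carries a continuous choice of a line in $\cV(A)$. We take $\cV'$ to be this line if $a=1$, and its orthogonal complement in $\cV(A)$ if $a=2$. \qed

\end{document}
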